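\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{asp}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\overline{\mathcal{B}}}
\newcommand{\Sph}{\mathcal{S}^{N-1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Projected depth-first directional search:\\ intrinsic volumes and the complexity of nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth-first directional search (DFDS) of Zhang and Xing minimizes a nonconvex function over a compact convex set $\X\subset\R^N$ by stepping along random rays. We modify its step sizes and project its trial points. If the feasible points within distance $r$ of a minimizer are $\epsilon$-optimal, the modified method finds an $\epsilon$-optimal point with at most $\sum_{j=0}^N V_j(\X)/(\kappa_jr^j)$ function evaluations in expectation. Here $V_j$ is the $j$th intrinsic volume and $\kappa_j$ is the volume of the unit ball of $\R^j$. For mean width $2\lambda r$ the bound is $O(\sqrt N(1+\lambda^2)^{N/2})$, whereas uniform sampling gives $(1+\lambda)^N$. Our mean width bound is optimal among all randomized algorithms up to a factor $O(N)$, for all $N$ and $\lambda$. Projecting onto a suitable subset of $\X$ gives $O(\sqrt N(\frac12+\lambda^2)^{N/2})$ evaluations for diameter $2\lambda r\geq\sqrt2\,r$, where the bound for DFDS has exponential base larger than $4\sqrt3\,\lambda$. On balls this version is optimal up to a factor $10$.
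\end{abstract}

\section{Introduction}

We study the global solution of
\begin{equation}\label{problem}
\begin{array}{rl}
\min & f(x)\\
{\rm s.t.} & x\in\X,
\end{array}
\end{equation}
by methods that access the continuous function $f$ only through its values. The set $\X\subset\R^N$, $N\geq2$, is compact and convex, with diameter $D_0>0$ and mean width $w(\X)\leq D_0$. We fix a global minimizer $x^*$ and write $f^*=f(x^*)$. As in \cite{ZX}, the regularity of $f$ is described by a radius $R_\epsilon$: a move of length at most $R_\epsilon$ from an $\epsilon$-optimal point raises $f$ by at most $\epsilon/3$. Every feasible point within distance
\[
r=3R_\epsilon
\]
of $x^*$ is then $\epsilon$-optimal. For an $L$-Lipschitz function one can take $r=\epsilon/L$. In fixed dimension the worst-case number of evaluations has the classical order $r^{-N}$ \cite{NY,MV}. Our subject is its dependence on the dimension and on the feasible set. Earlier bounds come from directional search, from uniform sampling and from coverings.

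Directional search methods evaluate $f$ along random lines. Many of their complexity guarantees concern stationary points \cite{DRRZ,PRS} or special objectives \cite{IHR}. For the general problem (\ref{problem}), Zhang and Xing \cite{ZX} introduced DFDS, which follows each ray to the boundary with the constant step $R_\epsilon$. Their main theorem bounds the expected numbers of directions and of evaluations by
\begin{equation}\label{old}
O\Big(\Big(\frac{2(D_0+R_\epsilon)}{\sqrt3R_\epsilon}\Big)^{N}\frac{\sqrt N}{\epsilon}\Big)
\quad\text{and}\quad
O\Big(\Big(\frac{2(D_0+R_\epsilon)}{\sqrt3R_\epsilon}\Big)^{N}\frac{D_0}{R_\epsilon}\frac{\sqrt N}{\epsilon}\Big).
\end{equation}
If $D_0=2\lambda r$, the exponential base exceeds $4\sqrt3\,\lambda$.

Uniform sampling from $\X$, or pure random search (PRS), can be very slow when $x^*$ lies in a corner \cite{PS}. Sampling from the $r$-neighborhood $\X_r$ and projecting back avoids this. Its expected number of evaluations is at most the volume ratio familiar from fractional coverings \cite{AS,Nas}, which by Steiner's formula equals
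\begin{equation}\label{uniform}
\frac{\operatorname{vol}(\X_r)}{\kappa_Nr^N}
=\sum_{j=0}^N\binom{N/2}{j/2}\frac{V_j(\X)}{\kappa_jr^j}.
\end{equation}
The coefficients $\binom{N/2}{j/2}=\kappa_j\kappa_{N-j}/\kappa_N$ range from $1$ to $2^{N/2-o(N)}$. By Urysohn's inequality, (\ref{uniform}) is at most $(1+\lambda)^N$ when $w(\X)\leq2\lambda r$. This is already better than (\ref{old}).

Covering methods evaluate $f$ at the centers of balls of radius $r$ that cover $\X$. For $D_0=2\lambda r$, fixed $\lambda\geq1$ and $N\to\infty$, Bikeev and Raigorodskii \cite{BR} showed that
\begin{equation}\label{BR}
\big(\sqrt{\lambda^2+1/2}+o(1)\big)^N
\end{equation}
balls suffice. This extends a theorem of Bourgain and Lindenstrauss \cite{BL}, and \cite{BVR} records it as the best known bound for $\lambda>1$. Sudakov's inequality bounds covering numbers through the mean width, and Mourtada \cite{Mou} relates them to intrinsic volumes. These two estimates lose a constant factor in the exponent.

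We propose a projected version of DFDS, called PDFDS. It keeps the uniformly random rays from the current iterate. It follows them beyond the boundary, with unequal steps, and evaluates $f$ at the projections of the trial points. The results are as follows.
\begin{enumerate}
\item The expected number of evaluations is at most
\[
\Psi_r(\X)=\sum_{j=0}^N\frac{V_j(\X)}{\kappa_jr^j}.
\]
Thus every binomial coefficient in (\ref{uniform}) is replaced by $1$. No algorithm can improve any remaining coefficient by more than a factor $2$.
\item If $w(\X)\leq2\lambda r$, then $\Psi_r(\X)$ is at most
\begin{equation}\label{H}
H_N(\lambda)=(1+\lambda^2)^{N/2}\Big(1+\frac{\sqrt{2\pi N}\,\lambda}{1+\lambda^2}\Big).
\end{equation}
On some set of mean width at most $2\lambda r$, every randomized algorithm needs $\Omega(H_N(\lambda)/N)$ evaluations. Hence the exact exponential base in terms of the mean width is $\sqrt{1+\lambda^2}$.
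\item If $D_0=2\lambda r\geq\sqrt2\,r$, projection onto a suitable subset of $\X$ gives at most $(2+\sqrt{2\pi N})(\lambda^2+\frac12)^{N/2}$ evaluations in expectation. On balls the method is then optimal up to a factor $10$.
\item The expected number of directions is at most $6N(1+D_0/(3R_\epsilon))^{N-1}$. A variant that also samples the base point of each line needs only $O(\sqrt N(\lambda^2+\frac12)^{(N-1)/2})$ directions in the setting of item 3.
\end{enumerate}
Both bounds in (\ref{old}) are therefore improved exponentially, and the factor $1/\epsilon$ is removed. Item 3 has the same base as (\ref{BR}). Its gain is an explicit factor $O(\sqrt N)$ in place of $e^{o(N)}$, uniformly in $\lambda$. Item 2 has a strictly smaller base than (\ref{BR}) whenever $w(\X)^2<D_0^2-2r^2$.

The main step replaces the spherical cap of \cite{ZX} by a convex region whose points all project close to $x^*$. We give a weight on $\R^N$, independent of $x^*$, under which this region has mass at least $1$ and the whole space has mass $\Psi_r(\X)$.

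Section 2 collects notation and assumptions. Section 3 describes PDFDS and proves the upper bounds. Section 4 contains the lower bounds, Section 5 compares the bounds numerically, and Section 6 concludes.

\section{Preliminaries}

We write $(x,y)$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $\B(x,R)$ for a closed ball, $\Sph$ for the unit sphere, and $a_+=\max\{a,0\}$. The unit ball of $\R^j$ has volume $\kappa_j=\pi^{j/2}/\Gamma(1+j/2)$. Expectation over a uniform $\theta\in\Sph$ is denoted by $E_\theta$.

Let $\K$ be a nonempty compact convex set. Its mean width is $w(\K)=2E_\theta\max_{x\in\K}(x,\theta)$. The point of $\K$ nearest to $y$ is $\Pi_\K(y)$, and $d_\K(y)=\|y-\Pi_\K(y)\|$ is a convex function. Recall that
\begin{equation}\label{proj}
\big(x-\Pi_\K(y),\,y-\Pi_\K(y)\big)\leq0\qquad\text{for all }x\in\K.
\end{equation}

\begin{definition}
(Intrinsic volumes.) Let $\K_R=\{y\mid d_\K(y)\leq R\}$. The intrinsic volumes $V_j(\K)$ are defined by Steiner's formula $\operatorname{vol}(\K_R)=\sum_{j=0}^N\kappa_{N-j}V_j(\K)R^{N-j}$. We put $\Psi_r(\K)=\sum_{j=0}^NV_j(\K)/(\kappa_jr^j)$.
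\end{definition}

We use the following standard facts \cite{Sch}. The $V_j$ are nonnegative, homogeneous of degree $j$ and independent of the ambient dimension, and $V_0=1$. If $\dim\K=j$, then $V_j(\K)$ is the $j$-dimensional volume of $\K$ and $V_i(\K)=0$ for $i>j$. \emph{Alexandrov's inequality} states that $V_j(\K)\leq V_j(\B(0,w(\K)/2))$. \emph{Kubota's formula} states that, for $j<N$, the mean of $V_j$ over the orthogonal projections of $\K$ onto hyperplanes is $c_{N,j}V_j(\K)$, where $c_{N,j}>0$ does not depend on $\K$. We also use the beta integral
\begin{equation}\label{beta}
\int_{\R^{N-j}}(1+\|z\|^2)^{-\frac{N+2}2}\dd z
=\pi^{\frac{N-j}2}\frac{\Gamma(1+j/2)}{\Gamma(1+N/2)}=\frac{\kappa_N}{\kappa_j},\qquad0\leq j\leq N,
\end{equation}
where an integral over $\R^0$ means the value at $0$.

The algorithm projects onto a set of the following kind.

\begin{definition}\label{def core}
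($r$-core.) A nonempty compact convex set $\Y\subseteq\X$ is an $r$-core of $\X$ if, for all $x\in\X$, $y\in\R^N$ and $p=\Pi_\Y(y)$,
\[
(x-p,y-p)>0\quad\Longrightarrow\quad\|x-p\|\leq r.
\]
We set $\gamma=1$ if $\Y=\X$ and $\gamma=2$ otherwise.
\end{definition}

By (\ref{proj}), $\X$ is an $r$-core of itself for every $r$. This choice suffices for items 1 and 2 of the introduction.

\begin{asp}\label{asp geometry}
The set $\X$ is known. Computations that do not involve $f$, in particular projections and one-dimensional integrals, are carried out exactly.
\end{asp}

\begin{asp}\label{asp R}
There is an $R_\epsilon>0$ such that $f(y)\leq f(x)+\epsilon/3$ whenever $x,y\in\X$, $\|x-y\|\leq R_\epsilon$ and $x$ is $\epsilon$-optimal, that is, $f(x)\leq f^*+\epsilon$.
\end{asp}

As in \cite{ZX}, complexity is measured by the numbers of directions and of evaluations of $f$. Assumption \ref{asp geometry} replaces the assumption made there that membership in each $\X_R$ can be tested. Assumption \ref{asp R} is the second assumption of \cite{ZX} restricted to $\X$. We never evaluate $f$ outside $\X$.

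\section{Projected Depth-First Directional Search}

Fix an $r$-core $\Y$, and define
\begin{equation}\label{g}
g(y)=\frac1{\kappa_Nr^N}\Big(1+\frac{d_\Y(y)^2}{r^2}\Big)^{-\frac{N+2}2},
\qquad K=3N\Big(1+\frac{D_0}r\Big)^{N-1}.
\end{equation}

\begin{algorithm}[H]
\caption{Projected Depth-First Directional Search (PDFDS)}
\KwIn{The radius $r=3R_\epsilon$, an $r$-core $\Y$ and a number of directions $M$.}
\KwOut{A point of $\X$.}
\textbf{Step 0:} Take any $x_0\in\X$ and put $k=0$.

\textbf{Step 1:} Draw $d_k\in\Sph$ and $U_k\in(0,1)$ uniformly and independently. Put $y_k(t)=x_k+td_k$ and
\[
\Lambda_k(t)=\frac{N\kappa_N}{K}\int_0^t\tau^{N-1}g(y_k(\tau))\dd\tau,\qquad t\geq0.
\]

\textbf{Step 2:} For each integer $i\geq0$ with $U_k+i<\Lambda_k(\infty)$, solve $\Lambda_k(t_i)=U_k+i$ and evaluate $f$ at $\Pi_\Y(y_k(t_i))$.

\textbf{Step 3:} Let $x_{k+1}$ be the best point evaluated so far, or $x_k$ if there is none. Increase $k$ by one. If $k<M$, go to Step 1. Otherwise output $x_k$.
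\end{algorithm}
\medskip

One pass through Steps 1--3 is a \emph{trial}. It \emph{succeeds} if it evaluates $f$ at an $\epsilon$-optimal point. The steps of a trial are equally spaced on the scale $\Lambda_k$ and have a random offset, as in systematic sampling \cite{Mad}. Their number is finite because $g(y)=O(\|y\|^{-N-2})$, and it may be zero.

We first record which points are certain to be $\epsilon$-optimal.

\begin{lemma}\label{lem optimal}
Every $y\in\X\cap\B(x^*,r)$ is $\epsilon$-optimal.
\end{lemma}

\begin{proof}
The points $z_i=x^*+\frac i3(y-x^*)$, $0\leq i\leq3$, lie in $\X$, and consecutive ones are at most $R_\epsilon$ apart. Assumption \ref{asp R} and induction give $f(z_i)\leq f^*+i\epsilon/3$.
\end{proof}

Next we construct a core smaller than $\X$. The benefit of moving a design away from the boundary has been observed for cubes in \cite{ZN}. The construction uses the relation between variance and diameter that underlies Jung's theorem; see \cite{LM}.

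\begin{lemma}\label{lem core}
There is an $r$-core $\Y^\circ$ of diameter at most $\sqrt{(D_0^2-2r^2)_+}$. If $\X$ lies in a ball of radius $\rho$, then $\Y^\circ$ lies in a ball of radius $\sqrt{(\rho^2-r^2)_+}$.
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $\X$, let $b(\mu)$ be its mean and $v(\mu)=\int\|z\|^2\dd\mu-\|b(\mu)\|^2$ its variance. Both are continuous on the weakly compact set of these measures, $b$ is affine and $v$ is concave. Put
\[
v_0=\min\{r^2,\max_\mu v(\mu)\},\qquad\Y^\circ=\{b(\mu)\mid v(\mu)\geq v_0\}.
\]
This is a nonempty compact convex subset of $\X$.

Let $p=\Pi_{\Y^\circ}(y)=b(\mu)$ with $v(\mu)\geq v_0$, and let $x\in\X$ satisfy $\|x-p\|>r$. The measure $(1-\eta)\mu+\eta\delta_x$ has variance $(1-\eta)(v(\mu)+\eta\|x-p\|^2)$. Since $\|x-p\|^2>v_0$, this is at least $v_0$ for small $\eta>0$. Hence $p+\eta(x-p)\in\Y^\circ$, and (\ref{proj}) gives $(x-p,y-p)\leq0$. So $\Y^\circ$ is an $r$-core.

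Now let $\mu,\mu'$ have variance at least $v_0$, and let $\X\subseteq\B(c,\rho)$. If $v_0=r^2$, both size bounds follow from
\begin{align*}
D_0^2&\geq\iint\|z-z'\|^2\dd\mu(z)\dd\mu'(z')=\|b(\mu)-b(\mu')\|^2+v(\mu)+v(\mu'),\\
\rho^2&\geq\int\|z-c\|^2\dd\mu(z)=\|b(\mu)-c\|^2+v(\mu).
\end{align*}
If $v_0<r^2$, then $v_0$ is the largest variance. The identity $v(\frac{\mu+\mu'}2)=v_0+\frac14\|b(\mu)-b(\mu')\|^2$ then shows that $\Y^\circ$ is a single point.
\end{proof}

For example, let $\X$ be a box or a ball centered at $0$, with circumradius $\rho\geq r$. Every measure on its extreme points has $v=\rho^2-\|b\|^2$, and therefore $\Y^\circ=\X\cap\B(0,\sqrt{\rho^2-r^2})$.

The total mass of $g$ determines the cost of a trial. The first statement below is an analogue of Hadwiger's integral formula for the Wills functional \cite{Had}, in which the weight is Gaussian.

\begin{lemma}\label{lem mass}
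Let $N\geq1$, let $\Y\subset\R^N$ be nonempty, compact and convex, and let $g$ be as in (\ref{g}).
\begin{enumerate}
\item $\int_{\R^N}g(y)\dd y=\Psi_r(\Y)$.
\item If $w(\Y)\leq2\lambda r$, then $\Psi_r(\Y)\leq H_N(\lambda)\leq(1+\sqrt{\pi N/2})(1+\lambda^2)^{N/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $r=1$. By Steiner's formula,
\[
\int_{\R^N}G(d_\Y(y))\dd y=\sum_{j=0}^NV_j(\Y)\int_{\R^{N-j}}G(\|z\|)\dd z
\]
when $G$ is the indicator of an interval $[0,R]$, and hence for every Borel function $G\geq0$. The first statement follows from (\ref{beta}).

For the second, Alexandrov's inequality allows us to take $\Y=\B(0,\lambda)$. Put $s=\sqrt{1+\lambda^2}$ and $\alpha=\arcsin(1/s)$, so that $\cos\alpha=\lambda/s$. The first statement and the substitution $u=\tan(\alpha+\chi)$ give
\begin{align*}
\Psi_1(\Y)&=\lambda^N+N\int_0^\infty(\lambda+u)^{N-1}(1+u^2)^{-\frac{N+2}2}\dd u\\
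&=\lambda^N+Ns^{N-2}\int_{-\alpha}^{\pi/2-\alpha}\cos^{N-1}\chi\,(\lambda\cos\chi-\sin\chi)\dd\chi\\
&=\lambda^N-\frac{\lambda^N-1}{s^2}+N\lambda s^{N-2}\int_{-\alpha}^{\pi/2-\alpha}\cos^N\chi\dd\chi .
\end{align*}
The first two terms sum to $(1+\lambda^{N+2})/s^2\leq s^N$. The last integral is at most $\sqrt{2\pi/N}$, because $\cos\chi\leq e^{-\chi^2/2}$ for $|\chi|\leq\pi/2$. Thus $\Psi_1(\Y)\leq H_N(\lambda)$. The final inequality follows from $2\lambda\leq1+\lambda^2$.
\end{proof}

We now identify trial points whose projections are close to $x^*$.

\begin{definition}
The \emph{capture region} is $\A=\{y\in\R^N\mid\|y-x^*\|^2\leq r^2+d_\Y(y)^2\}$.
\end{definition}

All our constructions commute with translations and dilations. In the remaining proofs of this section we therefore assume that $x^*=0$ and $r=1$.

\begin{lemma}\label{lem capture}
The set $\A$ is closed and convex, and it contains $\B(x^*,r)$. For every $y\in\A$ we have $\|\Pi_\Y(y)-x^*\|\leq r$, so that $\Pi_\Y(y)$ is $\epsilon$-optimal.
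\end{lemma}

\begin{proof}
We have $\A=\{\phi\leq1\}$, where
\begin{equation}\label{phi}
\phi(y)=\|y\|^2-d_\Y(y)^2=\max_{p\in\Y}\{2(p,y)-\|p\|^2\}.
\end{equation}
The function $\phi$ is convex and at most $\|y\|^2$, which proves the first sentence. Let $y\in\A$ and $p=\Pi_\Y(y)$. Then $\|p\|^2+2(p,y-p)=\phi(y)\leq1$. If $(p,y-p)\geq0$, this gives $\|p\|\leq1$. Otherwise $(x^*-p,y-p)>0$, and $\|p\|\leq1$ by Definition \ref{def core}. Lemma \ref{lem optimal} completes the proof.
\end{proof}

The following theorem is the key estimate. It holds wherever $x^*$ lies in $\X$, and it holds on each line through $x^*$ separately.

\begin{theorem}\label{thm mass}
For every $\theta\in\Sph$,
\[
J(\theta):=N\kappa_N\int_{\{t\in\R\mid x^*+t\theta\in\A\}}|t|^{N-1}g(x^*+t\theta)\dd t\geq\frac2\gamma.
\]
Consequently $\int_\A g(y)\dd y\geq1/\gamma$.
\end{theorem}

\begin{proof}
In polar coordinates $\int_\A g=\frac12E_\theta J(\theta)$, so it suffices to bound $J$. Put $\delta(t)=d_\Y(t\theta)$ and $I=\{t\mid t\theta\in\A\}$. By Lemma \ref{lem capture}, $I$ is a closed interval containing $[-1,1]$. We have
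\[
J(\theta)=\int_IN|t|^{N-1}(1+\delta(t)^2)^{-\frac{N+2}2}\dd t=J_++J_-,
\]
where $J_+$ and $J_-$ are the contributions of $t>0$ and $t<0$. Let $T=\sup I$, with $1/T=0$ if $T=\infty$. If $T$ is finite, then $\phi(T\theta)=1$, that is, $\delta(T)^2=T^2-1$.

\emph{Case 1: $\Y=\X$.} The function $\delta$ is convex and $\delta(0)=0$. Hence $\delta(t)\leq ct$ for $0\leq t<T$, where $c=\sqrt{1-T^{-2}}$. For $T=\infty$ this is just the inequality $\delta(t)\leq t$. Therefore
\[
J_+\geq\int_0^TNt^{N-1}(1+c^2t^2)^{-\frac{N+2}2}\dd t=\Big[\frac{t^N}{(1+c^2t^2)^{N/2}}\Big]_0^T=1.
\]
Replacing $\theta$ by $-\theta$ gives $J_-\geq1$.

\emph{Case 2: $\Y$ is any $r$-core.} Since $J(-\theta)=J(\theta)$, we may assume that $T<\infty$ or $I=\R$. We claim that
\begin{equation}\label{tangent}
1+\delta(t)^2=t^2+1-\phi(t\theta)\leq t^2+2(1-t/T)\qquad\text{for all real }t\leq T.
\end{equation}
Suppose that $T<\infty$ and put $p=\Pi_\Y(T\theta)$. By Lemma \ref{lem capture}, $\|p\|\leq1$. By (\ref{phi}), the affine function $1+\|p\|^2-2t(p,\theta)$ is an upper bound for $1-\phi(t\theta)$, and it vanishes at $t=T$. It thus equals $(1+\|p\|^2)(1-t/T)$, which proves (\ref{tangent}). If $I=\R$, the convex function $t\mapsto\phi(t\theta)$ is bounded above and hence constant. Its value is $-\|\Pi_\Y(0)\|^2\geq-1$ by Lemma \ref{lem capture}, and (\ref{tangent}) holds again.

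Put $q(u)=1+2u(u+1/T)$. Then
\begin{equation}\label{q}
q'(u)=4u+2/T,\qquad\int_0^\infty Nq'(u)\,q(u)^{-\frac{N+2}2}\dd u=2.
\end{equation}
The right side of (\ref{tangent}) equals $t^2q(u)$ both for $t=1/(u+1/T)$ and for $t=-1/u$. The first substitution gives
\begin{equation}\label{Jplus}
J_+\geq\int_0^\infty N(u+1/T)\,q(u)^{-\frac{N+2}2}\dd u\geq\frac12,
\end{equation}
where the last step uses $u+1/T\geq q'(u)/4$. If $I$ is bounded, the same argument for $-\theta$ gives $J_-\geq\frac12$, so $J(\theta)\geq1$. Otherwise $I$ contains $(-\infty,0]$, and the second substitution gives
\[
J_-\geq\int_0^\infty Nu\,q(u)^{-\frac{N+2}2}\dd u.
\]
Add this to the first inequality in (\ref{Jplus}). Since $2u+1/T=q'(u)/2$, (\ref{q}) yields $J(\theta)\geq1$.
\end{proof}

\begin{remark}
The proofs use only that $x^*\in\X$. Thus the image of $\gamma g(y)\dd y$ under $\Pi_\Y$ gives mass at least $1$ to every ball of radius $r$ centered in $\X$. In the language of \cite{AS,Nas}, the fractional covering number of $\X$ by balls of radius $r$ is at most $\min\{\Psi_r(\X),2\Psi_r(\Y^\circ)\}$.
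\end{remark}

Theorem \ref{thm mass} bounds the expected number of trial points in $\A$. The constant $K$ ensures that a ray almost surely has at most one such point, so the expectation is a probability.

\begin{theorem}\label{thm trial}
Conditionally on the preceding trials, a trial makes $\Psi_r(\Y)/K$ evaluations in expectation and succeeds with probability at least $1/(\gamma K)$. In particular, the output of PDFDS is $\epsilon$-optimal with probability at least $1-(1-\frac1{\gamma K})^M$.
\end{theorem}

\begin{proof}
An interval of length $\ell$ contains $\ell$ points of $U_k+\mathbb Z$ in expectation, and it contains at least one with probability $\min\{1,\ell\}$. The expected number of evaluations is therefore $E[\Lambda_k(\infty)]$. By polar coordinates about $x_k$ and Lemma \ref{lem mass}, this equals $K^{-1}\int g=\Psi_1(\Y)/K$.

Since $\A$ is convex, $I_k=\{t\geq0\mid y_k(t)\in\A\}$ is an interval, possibly empty. Its image under $\Lambda_k$ is an interval of length
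\[
\ell(d_k)=\frac NK\int_{I_k}t^{N-1}\big(1+d_\Y(y_k(t))^2\big)^{-\frac{N+2}2}\dd t.
\]
Put $a(t)=\max\{1,|t-\|x_k\||\}$. For $t\in I_k$ we have
\[
1+d_\Y(y_k(t))^2\geq\max\{1,\|y_k(t)\|^2\}\geq a(t)^2 .
\]
Also $t\leq(1+D_0)a(t)$, because $\|x_k\|\leq D_0$. Hence
\[
\ell(d_k)\leq\frac{N(1+D_0)^{N-1}}K\int_\R a(t)^{-3}\dd t=1.
\]
By Lemma \ref{lem capture} and Theorem \ref{thm mass}, the trial succeeds with probability at least $E[\ell(d_k)]=K^{-1}\int_\A g\geq1/(\gamma K)$. The last statement follows because Step 3 keeps the best point.
\end{proof}

We can now state the main result. Run the algorithm with $M=\infty$. Let $M_\epsilon$ and $n_\epsilon$ be the numbers of directions and of evaluations up to and including the first evaluation at an $\epsilon$-optimal point.

\begin{theorem}\label{thm main}
Under Assumptions \ref{asp geometry} and \ref{asp R}, PDFDS has the following properties for every $x_0\in\X$.
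\begin{enumerate}
\item For every $r$-core $\Y$,
\[
E[M_\epsilon]\leq3\gamma N\Big(1+\frac{D_0}{3R_\epsilon}\Big)^{N-1},
\qquad E[n_\epsilon]\leq\gamma\Psi_r(\Y).
\]
\item For $\Y=\X$,
\[
E[n_\epsilon]\leq\sum_{j=0}^N\frac{V_j(\X)}{\kappa_j(3R_\epsilon)^j}\leq H_N\Big(\frac{w(\X)}{6R_\epsilon}\Big).
\]
\item For $\Y=\Y^\circ$,
\[
E[n_\epsilon]\leq(2+\sqrt{2\pi N})\,\max\Big\{1,\ \frac12+\Big(\frac{D_0}{6R_\epsilon}\Big)^2\Big\}^{N/2}.
\]
If $\X$ lies in a ball of radius $r\sqrt{1+\lambda^2}$, then also $E[n_\epsilon]\leq2H_N(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm trial} gives $P(M_\epsilon>k)\leq(1-\frac1{\gamma K})^k$, and so $E[M_\epsilon]\leq\gamma K$. Let $m_k$ be the number of evaluations along $d_k$. The event $\{M_\epsilon>k\}$ is determined before $d_k$ and $U_k$ are drawn. Hence
\begin{equation}\label{wald}
E[n_\epsilon]\leq\sum_{k\geq0}E\big[m_k\mathbf 1_{\{M_\epsilon>k\}}\big]=\frac{\Psi_1(\Y)}K\,E[M_\epsilon]\leq\gamma\Psi_1(\Y).
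\end{equation}
This proves the first statement. The second follows from Lemma \ref{lem mass}. For the third, recall that the mean width is at most the diameter. Lemma \ref{lem core} gives $(w(\Y^\circ)/2)^2\leq(D_0^2/4-\frac12)_+$ in general, and $w(\Y^\circ)/2\leq\lambda$ under the additional hypothesis. Apply Lemma \ref{lem mass} with $\gamma\leq2$.
\end{proof}

The number of directions falls further if the line need not pass through $x_k$. The \emph{relocating variant} of PDFDS replaces Step 1 by the following step.

\begin{quote}
\textbf{Step 1$'$:} Draw $d_k$ and $U_k$ as before. Let $\widetilde\Y$ be the orthogonal projection of $\Y$ onto $d_k^\perp$, and let $\tilde g$ be its weight (\ref{g}) in this space of dimension $N-1$. Draw $z\in d_k^\perp$ with density $\tilde g/\Psi_r(\widetilde\Y)$. Put $y_k(t)=z+td_k$ and $\Lambda_k(t)=\tilde g(z)^{-1}\int_{-\infty}^tg(y_k(\tau))\dd\tau$ for $t\in\R$.
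\end{quote}

\begin{theorem}\label{thm relocate}
If $w(\Y)\leq2\lambda r$, the relocating variant satisfies
\[
E[M_\epsilon]\leq3\gamma H_{N-1}(\lambda),\qquad E[n_\epsilon]\leq3\gamma\Psi_r(\Y).
\]
For $\Y=\Y^\circ$ one may take $\lambda^2=\big((D_0/(6R_\epsilon))^2-\frac12\big)_+$.
\end{theorem}

\begin{proof}
Fix $d_k=d$. For $z\in d^\perp$ let $I_z$ be the interval $\{t\mid z+td\in\A\}$. As in Theorem \ref{thm trial}, the trial makes $\Psi_1(\Y)/\Psi_1(\widetilde\Y)$ evaluations in expectation. It succeeds with probability at least $Q/\Psi_1(\widetilde\Y)$, where
\[
Q=\int_{d^\perp}\min\Big\{\tilde g(z),\int_{I_z}g(z+td)\dd t\Big\}\dd z.
\]
Let $y=z+td\in\A$ with $z\neq0$. The number $1+d_\Y(y)^2$ is at least $1+d_{\widetilde\Y}(z)^2$ and at least $\|y\|^2$. Hence $g(y)\leq\kappa_{N-1}\tilde g(z)/(\kappa_N\|y\|)$. Put $\omega(z+td)=(\|z\|/\|z+td\|)^{N+1}\leq1$. By (\ref{beta}) with $j=N-1$,
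\[
\int_{I_z}(g\omega)(z+td)\dd t\leq\frac{\kappa_{N-1}}{\kappa_N}\,\tilde g(z)\int_\R\frac{\|z\|^{N+1}\dd t}{(\|z\|^2+t^2)^{(N+2)/2}}=\tilde g(z).
\]
The left side is thus bounded by both terms of the minimum, and $Q\geq\int_\A g\omega$. The function $\omega$ is constant on lines through the origin. Theorem \ref{thm mass} and Jensen's inequality give
\[
Q\geq\frac12E_\theta[\omega(\theta)J(\theta)]
\geq\frac1\gamma E_\theta\Big[\big(1-(\theta,d)^2\big)^{\frac{N+1}2}\Big]
\geq\frac1\gamma\Big(1-\frac1N\Big)^{\frac{N+1}2}\geq\frac1{\sqrt8\,\gamma}>\frac1{3\gamma}.
\]

Let $\sigma$ be the mean of $1/\Psi_1(\widetilde\Y)$ over $d$. Each trial succeeds with probability at least $\sigma/(3\gamma)$ and has expected cost $\sigma\Psi_1(\Y)$. Therefore $E[M_\epsilon]\leq3\gamma/\sigma$, and the argument of (\ref{wald}) gives $E[n_\epsilon]\leq3\gamma\Psi_1(\Y)$. Finally, $1/\sigma\leq E[\Psi_1(\widetilde\Y)]$. By Kubota's formula and Alexandrov's inequality, this mean does not decrease when $\Y$ is replaced by $\B(0,\lambda)$. It is then at most $H_{N-1}(\lambda)$ by Lemma \ref{lem mass}. The last sentence of the theorem follows from Lemma \ref{lem core}.
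\end{proof}

We end this section with the choice of $R_\epsilon$, which is often hard to compute \cite{ZX}. A standard doubling argument removes the need to know it. As $r'$ grows, $\Psi_{r'}(\X)$ decreases continuously from $\infty$ to $1$. For $i=1,2,\dots$, define $r_i$ by $\Psi_{r_i}(\X)=2^i$, and let $K_i$ be the corresponding constant in (\ref{g}). At stage $i$, run PDFDS with $\Y=\X$, radius $r_i$ and $M=\lceil2K_i\rceil$.

By Theorem \ref{thm trial}, stage $i$ makes at most $3\cdot2^i$ evaluations in conditional expectation. For $i\geq i_0=\lceil\log_2\Psi_r(\X)\rceil$ we have $r_i\leq r$, so the stage fails with conditional probability at most $e^{-2}$. Hence
\[
E[n_\epsilon]\leq3\cdot2^{i_0}\Big(2+\sum_{l\geq1}(2e^{-2})^l\Big)\leq15\,\Psi_{3R_\epsilon}(\X).
\]
This procedure uses neither $\epsilon$ nor $R_\epsilon$, and the bound holds for every $\epsilon>0$.

\section{Lower Bounds}

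Consider any randomized algorithm that knows $\X$, $\epsilon$ and $r$, and queries $f$ adaptively at arbitrary points of $\R^N$. An output counts as a query. Let $n_\epsilon$ be the index of the first query with value at most $f^*+\epsilon$, and define
\[
C_r(\X)=\inf_{\text{algorithms}}\ \sup_f\ E[n_\epsilon].
\]
The supremum is over the $(\epsilon/r)$-Lipschitz functions on $\R^N$. They satisfy Assumption \ref{asp R}, and the regularity assumption of \cite{ZX}, with $R_\epsilon=r/3$. So Theorem \ref{thm main} bounds $C_r(\X)$ from above. For lower bounds we use the classical device of hiding a single well \cite{NY}.

\begin{lemma}\label{lem well}
Let $\mu$ be a probability measure on $\X$ with $\mu(\B(z,r))\leq\beta$ for all $z\in\R^N$. Then $C_r(\X)\geq1/(2\beta)$.
\end{lemma}

\begin{proof}
Fix $r'>r$ and put $\beta'=\sup_z\mu(\B(z,r'))$. Draw $x$ from $\mu$ and let
\begin{equation}\label{well}
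f_x(z)=\frac\epsilon r\min\{\|z-x\|,r'\}.
\end{equation}
Fix the random seed of the algorithm, and let $z_1,z_2,\dots$ be its queries when every answer is $\epsilon r'/r$. On $f_x$ it makes the same queries until one enters $\B(x,r')$. All values outside this ball exceed $\epsilon=f^*+\epsilon$. Thus $n_\epsilon\leq n$ implies $x\in\bigcup_{i\leq n}\B(z_i,r')$, which has probability at most $n\beta'$. Averaging over $x$ and the seed gives
\[
E[n_\epsilon]\geq\sum_{n\geq0}(1-n\beta')_+\geq\frac1{2\beta'}.
\]
As $r'\downarrow r$, nearly maximizing centers stay bounded. Passing to a convergent subsequence shows that $\lim\beta'\leq\beta$.
\end{proof}

Following \cite{ZX}, let $p_{N,\alpha}$ be the normalized area of a cap of angular radius $\alpha$ on $\Sph$. We need a standard upper estimate for it.

\begin{lemma}\label{lem cap}
Let $\lambda>0$, $s=\sqrt{1+\lambda^2}$ and $\alpha=\arcsin(1/s)$. A ball of radius $1$ contains at most the fraction $p_{N,\alpha}$ of the sphere $s\Sph$, and $1/p_{N,\alpha}\geq\sqrt{\pi N}\,\lambda s^{N-2}$.
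\end{lemma}

\begin{proof}
If $\|x\|=s$ and $\|x-z\|\leq1$, then $z\neq0$ and $2(x,z)\geq\lambda^2+\|z\|^2\geq2\lambda\|z\|$. So the angle between $x$ and $z$ is at most $\alpha$. Next,
\[
p_{N,\alpha}=\frac{(N-1)\kappa_{N-1}}{N\kappa_N}\int_0^\alpha\sin^{N-2}\chi\dd\chi
\leq\frac{\kappa_{N-1}}{N\kappa_N}\frac{\sin^{N-1}\alpha}{\cos\alpha}
=\frac{\kappa_{N-1}}{N\kappa_N\lambda s^{N-2}}.
\]
The inequality $\Gamma(t+\frac12)\leq\sqrt t\,\Gamma(t)$ gives $\kappa_{N-1}/\kappa_N\leq\sqrt{(N+1)/(2\pi)}\leq\sqrt{N/\pi}$.
\end{proof}

\begin{theorem}\label{thm lower}
There is an absolute constant $c>0$ such that the following hold for all $N\geq2$ and $\lambda,r>0$.
\begin{enumerate}
\item If $\dim\X=j$, then $C_r(\X)\geq V_j(\X)/(2\kappa_jr^j)$. In particular, for every fixed $\X$,
\[
\big(\tfrac12-o(1)\big)\Psi_r(\X)\leq C_r(\X)\leq\Psi_r(\X)\qquad\text{as }r\to0.
\]
\item If $\X$ is a ball of radius $r\sqrt{1+\lambda^2}$, then $\frac15H_N(\lambda)\leq C_r(\X)\leq2H_N(\lambda)$.
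\item We have
\[
\frac cN\,H_N(\lambda)\leq\sup_{w(\X)\leq2\lambda r}C_r(\X)\leq H_N(\lambda).
\]
For $\lambda\geq\sqrt N$, the factor $c/N$ can be replaced by $1/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds come from Theorem \ref{thm main}. The first statement is Lemma \ref{lem well} for the uniform measure on $\X$. For the others, let $r=1$ and $s=\sqrt{1+\lambda^2}$.

For the ball of radius $s$, the first statement gives $2C_1(\X)\geq s^N$. Lemmas \ref{lem well} and \ref{lem cap}, for the uniform measure on its boundary, give $2C_1(\X)\geq\sqrt{\pi N}\lambda s^{N-2}$. Hence $H_N(\lambda)\leq2(1+\sqrt2)C_1(\X)\leq5C_1(\X)$.

The third statement is proved in three ranges of $\lambda$.

\emph{Case 1: $\lambda\leq3/\sqrt N$.} Here $H_N(\lambda)$ is bounded by an absolute constant, and $C_1(\X)\geq1$ for every $\X$.

\emph{Case 2: $\lambda\geq\sqrt N$.} Here $H_N(\lambda)\leq\sqrt e(1+\sqrt{2\pi})\lambda^N\leq6\lambda^N$, while the ball of radius $\lambda$ has $C_1(\X)\geq\lambda^N/2$.

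\emph{Case 3: $3/\sqrt N<\lambda<\sqrt N$.} We use random points on a sphere, as is done for covering problems in \cite{BL,ABP}. Put $a=1+1/N$ and define $\lambda_0>0$ by
\[
\lambda^2=a^2(\lambda_0^2+2/N).
\]
This is possible, with $\lambda/3\leq\lambda_0\leq\lambda$, since $\lambda^2/a^2-2/N\geq(\frac49-\frac29)\lambda^2$. Let
\[
s_0=\sqrt{1+\lambda_0^2},\qquad\alpha=\arcsin(1/s_0),\qquad p=p_{N,\alpha},\qquad n=\lfloor1/p\rfloor.
\]
We have $s^2\leq a^2(s_0^2+2/N)\leq a^4s_0^2$, and so $s^{N-2}\leq e^2s_0^{N-2}$. In the present range also $s^2\leq2\sqrt N\lambda$. Lemma \ref{lem cap} gives
\begin{equation}\label{Hp}
H_N(\lambda)\leq(2+\sqrt{2\pi})\sqrt N\,\lambda s^{N-2}\leq\frac{3e^2(2+\sqrt{2\pi})}{\sqrt\pi}\cdot\frac1p.
\end{equation}
Let $\X$ be the convex hull of the points $as_0\xi_1,\dots,as_0\xi_n$, where $\xi_i\in\Sph$.

We first show that $w(\X)\leq2\lambda$ for every choice of the $\xi_i$. For uniform $\theta$, let $F_i$ be the event $(\xi_i,\theta)\geq\cos\alpha$, which has probability $p$, and let $W_i=1-(\xi_i,\theta)^2$. Given $F_i$, the density of $W_i$ is proportional to $u^{(N-3)/2}(1-u)^{-1/2}$ on $(0,\sin^2\alpha)$. The second factor is increasing, so deleting it can only lower the mean. Thus $E_\theta[W_i\mid F_i]\geq\frac{N-1}{N+1}\sin^2\alpha$. Moreover,
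\[
\max_i(\xi_i,\theta)_+^2\leq\cos^2\alpha+\sum_{i=1}^n(\sin^2\alpha-W_i)\mathbf 1_{F_i}.
\]
Taking expectations and using the Cauchy--Schwarz inequality, we obtain
\[
\Big(\frac{w(\X)}2\Big)^2\leq a^2s_0^2\Big(\cos^2\alpha+\frac{2np\sin^2\alpha}{N+1}\Big)\leq a^2\Big(\lambda_0^2+\frac2N\Big)=\lambda^2.
\]

Now draw the $\xi_i$ independently and uniformly. By volume comparison, $\B(0,as_0)$ has a $(1/N)$-net $\mathcal Z$ with
\[
|\mathcal Z|\leq(1+2Nas_0)^N\leq\big(3(N+1)^{3/2}\big)^N.
\]
By Lemma \ref{lem cap}, a fixed ball of radius $a$ contains each point $as_0\xi_i$ with probability at most $p$. It contains $4N$ or more of them with probability at most
\[
\frac{(np)^{4N}}{(4N)!}\leq\Big(\frac e{4N}\Big)^{4N}\leq(4N^4)^{-N}<\frac1{|\mathcal Z|}.
\]
So for some choice of the $\xi_i$, every ball $\B(z',a)$ with $z'\in\mathcal Z$ contains fewer than $4N$ of the points. The same then holds for every unit ball $\B(z,1)$. Indeed, projecting $z$ onto $\B(0,as_0)$ does not increase its distance to any of the points, and moving it to $\mathcal Z$ adds at most $1/N$. Lemma \ref{lem well}, for the uniform measure on the $n$ points, gives
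\[
C_1(\X)\geq\frac n{8N}\geq\frac1{16Np}.
\]
Together with (\ref{Hp}), this completes the proof.
\end{proof}

\begin{remark}
A sharper analysis of DFDS itself could not give Theorem \ref{thm main}. Let $\X$ be a ball of diameter $D_0>r'>r$, let $x_0$ and $x$ be antipodal, and run DFDS from $x_0$ on the function (\ref{well}) with no limit on the number of directions. The iterate stays at $x_0$ until a ray meets $\B(x,r')$, and each direction costs at least one evaluation. The expected cost is thus at least $1/p_{N,\alpha}$ with $\sin\alpha=r'/D_0$. By Lemma \ref{lem cap}, the worst-case exponential base of DFDS on balls is at least $D_0/r$. For $D_0>2r$, this is twice the optimal base $D_0/(2r)$, which PDFDS attains with $\Y=\Y^\circ$.
\end{remark}

\section{Numerical Comparison}

Table \ref{table} evaluates the bounds on the cube $\X=[-10,10]^N$, the domain of the Ackley and Levy problems in \cite{ZX}. Here $V_j(\X)=\binom Nj20^j$. For illustration we set $R_\epsilon=\sqrt N/(2\sqrt2)$, the step size chosen empirically in that paper. The entries are values of formulas; no experiments were run.

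The DFDS column is the second expression in (\ref{old}), without the factor $1/\epsilon$ and the implied constant. The PRS column is $2^NV_N(\X)/(\kappa_Nr^N)$, which corresponds to a minimizer at a vertex. The last column is the first statement of Theorem \ref{thm lower}.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case expected number of evaluations on $[-10,10]^N$}
\label{table}
\begin{tabular}{cccccc}
\toprule
$N$ & DFDS & PRS on $\X$ & Sampling from $\X_r$ & PDFDS, $\Psi_r(\X)$ & Lower bound\\
\midrule
2 & $3.5\times10^{5}$ & $226$ & $75$ & $71$ & $28$\\
6 & $1.2\times10^{13}$ & $2.6\times10^{6}$ & $1.4\times10^{5}$ & $8.4\times10^{4}$ & $2.0\times10^{4}$\\
10 & $3.0\times10^{20}$ & $2.3\times10^{10}$ & $2.6\times10^{8}$ & $7.8\times10^{7}$ & $1.1\times10^{7}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

With projected trial points and steps spaced by the weight (\ref{g}), depth-first directional search solves (\ref{problem}) to accuracy $\epsilon$ with at most $\sum_jV_j(\X)/(\kappa_j(3R_\epsilon)^j)$ evaluations in expectation. This is exponentially smaller than the bound for DFDS, and it improves the bound for uniform sampling term by term. Together with the lower bounds, our estimates determine the complexity of (\ref{problem}) up to a factor $O(N)$ for a given mean width, and up to a factor $10$ on balls.

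Two questions are not settled here. For diameter $2\lambda r$ with fixed $\lambda>1$, our results place the optimal exponential base between $\lambda$ and $\sqrt{\lambda^2+1/2}$ without determining it. We have also counted only directions and evaluations. The arithmetic cost of projecting onto $\Y^\circ$ for a general set, and of the sampling in Step 1$'$, remains to be studied.

\end{document}
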